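\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{Age of Information Against a Power Constrained Adversary: A Short Proof via Pairs of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network of Banerjee, Ulukus and Ephremides, in which a power constrained base station (BS) updates $N$ users over sub-carriers while a power constrained adversary blocks one sub-carrier per slot. Each user has at least two sub-carriers, and the adversary sees the past but not the current random choices of the BS. Their main result is a universal lower bound on the average age, together with two guarantees for uniform sub-carrier selection under any feasible power rule: uniform user selection is $4$ optimal, and max-age user selection is $2$ optimal. In the first part of the paper, we give a short proof of both guarantees. The lower bound and the max-age upper bound come from one identity for the sum, over pairs of users, of the smaller of the two ages. The power dependent constants in the original bounds can fail when the players mix distant power levels. We prove the bounds with corrected constants, and recover the original ones under concavity and convexity assumptions on the success probabilities. In the second part, all users share all sub-carriers. There, the same bounds give the exact optimal age and show that a Nash equilibrium always exists.
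\end{abstract}

\section{Introduction}
We consider a base station (BS) that keeps $N$ users up to date in the presence of an adversary. Every user can be reached on its own set of at least two sub-carriers, and these sets may overlap. In each slot, the BS picks a user, a sub-carrier and a transmission power. Without seeing these choices, the adversary picks a sub-carrier and a blocking power. If the two sub-carriers coincide, the packet survives with a probability determined by the two powers. Both players have a limit on their expected power in each slot, and the BS seeks a small average age of information \cite{kosta}. This model is due to Banerjee, Ulukus and Ephremides \cite{bue}, who state a universal lower bound and the $4$ and $2$ optimality of two simple policies. The proofs are deferred in \cite{bue} to a journal version, which we have not located. We therefore compare our argument with the known proofs of the closest results.

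For symmetric channels without an adversary, \cite{kadota} proves that the max-age policy is optimal by stochastic dominance, and \cite{sun} proves a result of the same kind by coupling two policies and comparing their sorted ages. Such a comparison identifies the best policy, whose age must then be computed separately. In this paper, one calculation does both, and it lets the success probability depend on the past. The lower bounds of \cite{kadota,bbs} use inter-delivery times, the strong law of large numbers, the Cauchy--Schwarz inequality and Fatou's lemma. For a common success probability $q$ they give $\frac{N}{2q}+\frac12$. In this paper, a telescoping sum gives the exact value $\frac{N+1}{2q}$. Inter-delivery times are also used in \cite{game}, where the adversary may block a fixed fraction of the slots.

We borrow several ideas. Telescoping the age recursion of one user is the conservation law of \cite[Lemma~1]{talak}. The smallest age within a set of nodes is the basic variable in the analysis of gossip networks \cite{yates}. An explicit potential certifies the max-age policy in \cite{srivastava}, where the objective is the largest age rather than the average. The recursion we use for the uniform policy is standard, see e.g., \cite{game}. The step that we have not seen elsewhere is to add the conservation laws of all sets of one or two users. With it, no coupling, sorting or renewal argument is needed.

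In the first part of the paper, we prove the lower bound, the two upper bounds, and the factors $4$ and $2$. The factors hold in the full generality claimed in \cite{bue}. The power dependent constants printed in \cite[Theorems~1--3]{bue} do not hold for every success matrix, as we show by example. Our bounds carry corrected constants. They imply the printed ones when the success probability is concave in the transmission power and convex in the blocking power.

In the second part of the paper, we assume that all users share all sub-carriers. Our bounds then meet, and yield a Nash equilibrium among causal policies and another among stationary randomized policies. We do not revisit the best response algorithms of \cite{bue}.

\section{System Model and Problem Formulation}
User $i$ can be served on a set $\mathcal N_{s,i}$ of $N_{s,i}\ge2$ sub-carriers. The union $\mathcal N_s$ of these sets has $N_s$ elements, and we put $\bar N_s=\min_i N_{s,i}$. The BS has power levels $p_1<\dots<p_n$ and the adversary has power levels $p'_1<\dots<p'_m$. A packet on an unblocked sub-carrier is always delivered. A packet sent with power $p_k$ on a sub-carrier blocked with power $p'_l$ is delivered with probability $f_{k,l}\in[0,1]$. These probabilities form the matrix $\bm F$.

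Let $H_t$ be the history of all choices and deliveries before slot $t$. A BS policy $\bm\pi$ assigns to each history a distribution of the user, the sub-carrier and the power. An adversarial policy $\bm\psi$ assigns to each history a distribution of the blocked sub-carrier and the power. Given $H_t$, the two players draw independently of each other. The pmfs $\bm e(t)$ and $\bm d(t)$ of their power levels, given $H_t$, must belong to the sets of pmfs
\begin{align}
\mathcal E=\Big\{\bm e:\sum_k e_kp_k\le\bar p\Big\},\quad
\mathcal D=\Big\{\bm d:\sum_l d_lp'_l\le\tilde p\Big\},
\end{align}
respectively, which we assume to be nonempty. The best replies to a given power pmf have the values
\begin{align}
\overline f(\bm d)=\max_{\bm e\in\mathcal E}\bm e^\top\bm F\bm d,\qquad
\underline f(\bm e)=\min_{\bm d\in\mathcal D}\bm e^\top\bm F\bm d .
\end{align}

Let $I(t)$ be the user scheduled in slot $t$. Put $X(t)=1$ if the packet is delivered and $X(t)=0$ otherwise. The ages start from fixed positive integers $v_i(1)$. If $I(t)=i$ and $X(t)=1$, then $v_i(t+1)=1$. In all other cases, $v_i(t+1)=v_i(t)+1$. Thus, the ages at time $t$ are bounded for each $t$ and are determined by $H_t$. With $V(t)=\sum_i v_i(t)$, the average age and its optimal value are
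\begin{align}
\Delta^{(\bm\pi,\bm\psi)}&=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\E[V(t)],\\
\Delta^*&=\sup_{\bm\psi}\inf_{\bm\pi}\Delta^{(\bm\pi,\bm\psi)}.
\end{align}
We drop the superscript when the policies are clear. A policy $\bm\pi$ is \emph{$c$ optimal} if $\Delta^{(\bm\pi,\bm\psi)}\le c\Delta^*$ for every $\bm\psi$. A \emph{max-age} policy always schedules a user of largest age, with ties broken in any way.

\section{Algorithms and Analysis of the Average Age}
The proof tracks the quantity
\begin{align}
\Phi(t)=\sum_{1\le i\le j\le N}\min\{v_i(t),v_j(t)\},
\end{align}
which has $M=N(N+1)/2$ terms, including those with $i=j$. Each term is the time since either of its two users was last updated. A delivery to user $i$ resets the $N$ terms that involve $i$, one for each user $j$, and adds $1$ to every other term. A failure adds $1$ to all terms. Hence, on every sample path,
\begin{align}\label{eq:id}
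\Phi(t+1)=\Phi(t)+M-X(t)\sum_{j=1}^N\min\{v_{I(t)}(t),v_j(t)\}.
\end{align}
The last sum is at most $V(t)$, and it equals $V(t)$ when $I(t)$ has the largest age.

\begin{lemma}\label{lem}
Let $0<q\le1$.
\begin{enumerate}
\item[(a)] If $\E[X(t)\mid H_t]\le q$ for all $t$, then $\Delta\ge\frac{N+1}{2q}$.
\item[(b)] If $\E[X(t)\mid H_t]\ge q$ for all $t$ and the BS uses a max-age policy, then $\Delta\le\frac{N+1}{2q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sum (\ref{eq:id}) over $t$ and take expectations. Since $V(t)$ is determined by $H_t$,
\begin{align}\label{eq:sum}
\sum_{t=1}^T\E\big[\E[X(t)\mid H_t]\,V(t)\big]\ge MT+\Phi(1)-\E[\Phi(T+1)],
\end{align}
with equality for a max-age policy.

In case (b), the equality gives $q\sum_{t\le T}\E[V(t)]\le MT+\Phi(1)$. Divide by $NT$ and let $T\to\infty$.

In case (a), we use $0\le\Phi\le NV$ to get
\begin{align}\label{eq:low}
q\sum_{t=1}^T\E[V(t)]\ge MT-N\,\E[V(T+1)].
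\end{align}
If $\liminf_T\E[V(T+1)]/T>0$, then $\E[V(t)]$ grows at least linearly and $\Delta=\infty$. Otherwise, divide (\ref{eq:low}) by $NT$ and let $T\to\infty$ along a subsequence on which $\E[V(T+1)]/T\to0$. This gives $q\Delta\ge M/N=(N+1)/2$.
\end{proof}

It remains to bound the probability of delivery in a single slot. For $\bm d\in\mathcal D$, let $\bm\psi_{\bm d}$ be the adversary that, in every slot, blocks a uniformly chosen element of $\mathcal N_s$ with an independent power drawn from $\bm d$.

\begin{theorem}\label{th:lower}
For every $\bm d\in\mathcal D$ and every BS policy $\bm\pi$,
\begin{align}\label{eq:lower}
\Delta^{(\bm\pi,\bm\psi_{\bm d})}\ge\frac{(N+1)N_s}{2\,(N_s-1+\overline f(\bm d))}.
\end{align}
The right side is therefore a lower bound on $\Delta^*$. Equality holds for a max-age policy that always draws its power from a maximizer in $\overline f(\bm d)$.
\end{theorem}

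\begin{proof}
Whatever the BS chooses, its sub-carrier is blocked with probability $1/N_s$. Hence,
\begin{align}\label{eq:slot}
\E[X(t)\mid H_t]=1-\frac{1-\bm e(t)^\top\bm F\bm d}{N_s}\le\frac{N_s-1+\overline f(\bm d)}{N_s},
\end{align}
and Lemma~\ref{lem}(a) applies. For the stated policy, (\ref{eq:slot}) is an equality, so Lemma~\ref{lem}(b) applies as well.
\end{proof}

Next, let the BS choose its sub-carrier uniformly from $\mathcal N_{s,I(t)}$. If it draws its power from a fixed $\bm e\in\mathcal E$, independently of the history and of its other choices, put $\gamma=\underline f(\bm e)$. For any other power rule, put $\gamma=0$.

Condition on $H_t$ and on $I(t)=i$. Whichever sub-carrier and power the adversary draws, it hits the packet with probability at most $1/\bar N_s$. The probability of a loss is thus at most $1/\bar N_s$ under any power rule, and at most $(1-\bm e^\top\bm F\bm d(t))/\bar N_s$ under the fixed pmf $\bm e$. In both cases, against every adversary,
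\begin{align}\label{eq:q0}
\E[X(t)\mid H_t,I(t)]\ge q_0:=\frac{\bar N_s-1+\gamma}{\bar N_s}\ge\frac12.
\end{align}

\begin{theorem}\label{th:unif}
Suppose that, in every slot, the BS chooses a user uniformly and then one of that user's sub-carriers uniformly. Against every adversary,
\begin{align}\label{eq:unif}
\Delta\le\frac{N\bar N_s}{\bar N_s-1+\gamma}\le2N.
\end{align}
\end{theorem}

\begin{proof}
By (\ref{eq:q0}), user $i$ is updated with probability at least $q_0/N$ given $H_t$. Thus,
\begin{align}\label{eq:rec}
\E[v_i(t+1)]\le1+\Big(1-\frac{q_0}{N}\Big)\E[v_i(t)],
\end{align}
which gives $\limsup_t\E[v_i(t)]\le N/q_0$.
\end{proof}

\begin{theorem}\label{th:max}
Suppose that the BS uses a max-age policy and chooses one of the scheduled user's sub-carriers uniformly. Against every adversary,
\begin{align}\label{eq:max}
\Delta\le\frac{(N+1)\bar N_s}{2\,(\bar N_s-1+\gamma)}.
\end{align}
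\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem}(b) with $q=q_0$.
\end{proof}

\begin{corollary}\label{cor}
Let $\rho=\bar N_s/(\bar N_s-1)\le2$. With uniform sub-carrier selection and any feasible power rule, uniform user selection is $\frac{2N}{N+1}\rho$ optimal and max-age user selection is $\rho$ optimal. In particular, they are $4$ optimal and $2$ optimal, respectively.
\end{corollary}

\begin{proof}
Since $\overline f(\bm d)\le1$, Theorem~\ref{th:lower} gives $\Delta^*\ge(N+1)/2$. Compare this with (\ref{eq:unif}) and (\ref{eq:max}), using $\gamma\ge0$.
\end{proof}

This completes the proof of the main result. With shared sub-carriers we have $\bar N_s=N_s$, so the factor of the uniform policy is below $2N_s/(N_s-1)$, as also claimed in \cite{bue}.

We close the section by comparing our constants with those of \cite{bue}. Assume, as is done there, that $f_{k,l}$ is nondecreasing in $k$ and nonincreasing in $l$, and that each power limit lies within the range of the available levels. Let $p_y\le\bar p\le p_{\bar y}$ and $p'_x\le\tilde p\le p'_{\bar x}$ be the levels nearest to the limits on either side. Let $\bm e_\beta$ put mass $\beta$ on $p_y$ and $1-\beta$ on $p_{\bar y}$, with mean $\bar p$. Let $\bm z_x$ be the point mass at $p'_x$, and put $g_l=\beta f_{y,l}+(1-\beta)f_{\bar y,l}$.

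The lower bound printed in \cite{bue} is (\ref{eq:lower}) with $f_{\bar y,x}$ in place of $\overline f(\bm z_x)$. The printed power dependent upper bounds are (\ref{eq:unif}), for shared sub-carriers, and (\ref{eq:max}), with $g_{\bar x}$ in place of $\gamma=\underline f(\bm e_\beta)$. If $f_{k,x}$ is concave as a function of $p_k$, then Jensen's inequality for its piecewise linear interpolation, together with monotonicity, gives $\overline f(\bm z_x)\le f_{\bar y,x}$. Likewise, if $g_l$ is convex as a function of $p'_l$, then $\underline f(\bm e_\beta)\ge g_{\bar x}$. Under these conditions, Theorems~\ref{th:lower}--\ref{th:max} imply the printed bounds.

Some condition of this kind is needed. First note that, with shared sub-carriers and a fixed $\bm e$, the bounds $N/q_0$ and $(N+1)/(2q_0)$ are attained. Indeed, if $\bm d$ is a minimizer in $\underline f(\bm e)$, then $\bm\psi_{\bm d}$ gives equality in the first inequality of (\ref{eq:q0}). Then (\ref{eq:rec}) is an equality, and Lemma~\ref{lem}(a) reverses (\ref{eq:max}). Now take shared sub-carriers, the levels $1,3,5$ for both players, and the matrix used in \cite{bue},
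\begin{align}\label{eq:F}
\bm F=\begin{bmatrix}0.5&0.35&0.2\\0.6&0.55&0.4\\0.8&0.7&0.65\end{bmatrix}.
\end{align}
Let $\bar p=3$, so that $y=\bar y=2$.
\begin{itemize}
\item For $\tilde p=5$, we have $f_{\bar y,x}=0.4$. The feasible pmf $\bm e=(\frac12,0,\frac12)$ has $\bm e^\top\bm F=(0.65,0.525,0.425)$, so $\underline f(\bm e)=0.425$. By Theorem~\ref{th:max}, the BS stays strictly below the printed lower bound against every adversary.
\item For $\tilde p=3$, we have $g_{\bar x}=0.55$. The feasible pmf $\bm d=(\frac12,0,\frac12)$ shows that $\underline f(\bm e_\beta)\le0.5$. Since our bounds are attained, the adversary can exceed both printed power dependent upper bounds.
\end{itemize}
These examples do not affect the bound $2N$ or Corollary~\ref{cor}, which use only $0\le f_{k,l}\le1$.

\section{Equilibrium Points of the Average Age for Shared Sub-Carriers}
In this section, $\mathcal N_{s,i}=\mathcal N_s$ for all $i$. A pair of policies is a Nash equilibrium within a class if no unilateral change within the class lowers the age for the BS or raises it for the adversary. A stationary randomized policy draws each of its choices independently from a fixed pmf in every slot.

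By the minimax theorem \cite{vn}, a bilinear function on a product of two nonempty compact polytopes has a saddle point (take the vertices as the pure strategies of a matrix game). Thus, there are $\bm e^*\in\mathcal E$ and $\bm d^*\in\mathcal D$ with $\underline f(\bm e^*)=\overline f(\bm d^*)=:\phi$. Put $q^*=(N_s-1+\phi)/N_s$.

\begin{theorem}
Let all users share all sub-carriers. Let the adversary use $\bm\psi_{\bm d^*}$, and let the BS choose its sub-carrier uniformly and its power independently from $\bm e^*$.
\begin{enumerate}
\item[(a)] With max-age user selection, this is a Nash equilibrium among all causal policies, and $\Delta^*=(N+1)/(2q^*)$.
\item[(b)] With uniform user selection, this is a Nash equilibrium among stationary randomized policies, with age $N/q^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), the bounds of Theorems~\ref{th:lower} and~\ref{th:max} both equal $(N+1)/(2q^*)$. For (b), Theorem~\ref{th:unif} shows that no adversary obtains more than $N/q^*$. Conversely, let a stationary BS with user pmf $\bm u$ play against $\bm\psi_{\bm d^*}$. By (\ref{eq:slot}), it updates user $i$ independently in each slot with a constant probability of at most $u_iq^*$. Its age is therefore at least $\frac1N\sum_i\frac1{u_iq^*}\ge N/q^*$, by the inequality of arithmetic and harmonic means.
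\end{proof}

The same proof works when $\mathcal E$ and $\mathcal D$ are replaced by single points, and then (b) is the equilibrium for fixed power pmfs in \cite[Theorem~8]{bue}.

Part (b) also corrects the claim in \cite{bue} that no equilibrium exists for the matrix (\ref{eq:F}) with $\bar p=\tilde p=3.5$. Take $\bm e^*=(0.25,0.25,0.5)$ and $\bm d^*=(0.1,0.55,0.35)$. Both have mean power $3.5$, and
\begin{align}
(\bm F\bm d^*)_k&=0.55+0.095\,(p_k-3.5),\\
(\bm F^\top\bm e^*)_l&=0.55-0.05\,(p'_l-3.5).
\end{align}
No feasible change of power pmf helps either player, so this pair is a saddle point with $\phi=0.55$. Both pmfs use all three levels, a possibility that the argument in \cite{bue} excludes.

\end{document}
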